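# THE RADIUS OF LOCAL STRONG HOMOGENEITY OF A REGULARIZED ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the global minimizer of a quadratic data-fidelity term plus the sum of the values of a potential function (PF) at linearly independent differences of a signal. When the PF is nonsmooth at zero, the *strongly homogeneous zones* of the estimate, where its differences are null, typically remain constant while the data range over a small ball. We ask how large this ball is. An arbitrary signal of dimension $M$ is observed through an injective operator in white Gaussian noise of level $\sigma$. The PF is called *uniformly resistant* if the radius is, with high probability, at least $\sigma$ divided by a polynomial in $M$, whenever $\sigma\le1$ and the operator acting on the differences has its singular values in a fixed compact subset of $]0,\infty[$.

Under conditions of growth and regularity which admit the power, logarithmic, SCAD and MCP functions, we show that a nonsmooth-at-zero PF is uniformly resistant if and only if it is convex or has infinite slope at zero. For every other PF of this class there are operators, arbitrarily close to a multiple of the identity, for which the objective is strictly convex and yet the radius is exponentially smaller than $\sigma$. This can happen only when the noise itself is exponentially weak. For convex PFs and for the "0-1" PF, the radius is with high probability at least $\sigma/\sqrt\kappa$ up to a power of $M$, where $\kappa$ is the condition number. The exponent $1/2$ is optimal for the modulus and "0-1" PFs.

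**Key words.** inverse problems, nonconvex regularization, perturbation analysis, smoothed analysis, strong homogeneity, support stability

**AMS subject classifications.** 49J52, 62J07, 90C31, 94A12

## 1. Introduction.

Let a signal $x\in\mathbb R^M$ be estimated from data $y\in\mathbb R^N$ by minimizing $\|\tilde Ax-y\|^2+\beta\sum_{k\in\mathcal S^\circ}\varphi(g_k^Tx)$. Here $\beta>0$, the operators $g_k$ are linearly independent, and $\mathcal S^\circ\subseteq\mathcal S=\{1,\dots,M\}$. Completing the differences $t_k=g_k^Tx$ to a system of coordinates, as in [13, §2.4], gives the objective function

$$\mathcal F_y(t)=\|At-y\|^2+\beta\sum_{k\in\mathcal S^\circ}\varphi(t_k).\tag{1.1}$$

The *set of strong homogeneity* of $t$ is $\mathcal J(t)=\{k\in\mathcal S^\circ:t_k=0\}$. Nikolova [13] showed that if the potential function (PF) $\varphi$ is nonsmooth at zero, then the set $\mathcal J$ of a nondegenerate minimizer is constant while the data range over a ball of some radius $\xi>0$. Her leading examples are

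$$\text{modulus:}\quad\varphi(t)=|t|,\tag{1.2}$$
$$\text{concave:}\quad\varphi(t)=\alpha|t|/(1+\alpha|t|),\tag{1.3}$$
$$\text{“0-1”:}\quad\varphi(t)=1\ \text{ if }t\ne0,\qquad\varphi(0)=0.\tag{1.4}$$

She also remarked that this resistance to noise is stronger when the slope $\varphi'_+(0)$ is infinite.

How large is $\xi$ compared with the noise level $\sigma$? The data space is divided into as many as $2^M$ volumes, one for each value of $\mathcal J$, so noisy data could always lie exponentially close to a boundary. We study this question for the global minimizer, with $A$ injective and with no assumption on the signal.

*We prove that, among the PFs specified in section 2.2, the ratio $\sigma/\xi$ is polynomially bounded with high probability, for all well-conditioned operators and all $\sigma\le1$, if and only if $\varphi$ is convex or has infinite slope at zero.* Thus the two extreme PFs (1.2) and (1.4) pass this test and the intermediate PF (1.3) fails it. The failure occurs for strictly convex objective functions, so it is caused neither by competing local minima nor by jumps of the estimate. For (1.2) and (1.4) we also find the exact power of the condition number $\kappa$ of $A$ which governs the worst case: it is $\sqrt\kappa$ for both.

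To our knowledge, the law of $\xi$ has not been bounded before for a fixed operator and an arbitrary signal. For broad classes of regularizers, the data at which the active set changes form a negligible set [17]. Exact recovery theorems such as [10] concern signals whose nonzero entries are large. The closest work is that of Bastounis, Cucker, and Hansen [2]. They study the distance to a change of support for the modulus PF, perturbing both $A$ and $y$, and estimate it for random operators with one row, or Gaussian operators under recovery conditions. For the same PF, the regularization path can have exponentially many pieces [11], but has polynomially many after a random perturbation of the *operator* [9]. Here only the data are random.

Several of our tools have precedents. Smoothing the minimum value by Gaussian noise is related to computations of degrees of freedom [12, 16]. Section 5 uses an isolation argument in the manner of [3], and a balance between two cases similar to the one that yields square roots in the smoothed analysis of the simplex method [1, 8]. Our examples use repeated folding [4, 8, 15], layers with weak feedback [18], and the encoding of a bit by a pair of variables [5].

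**Organization of the paper.** The radius is defined, and the classification stated, in section 2. Convex PFs are treated in section 3. A bound valid without convexity is given in section 4. Sections 5 and 6 deal with infinite and finite slope, respectively. Optimality of the square root is the subject of section 7, and section 8 concludes. Two proofs are placed in the appendix.

## 2. Radius of strong homogeneity.

**2.1. Notion of radius.** Throughout, $A$ is injective and

(H1) *$\varphi:\mathbb R\to[0,\infty[$ is symmetric, lower semicontinuous, nondecreasing on $[0,\infty[$, and $\varphi(0)=0$.*

Then $\mathcal F_y$ has a global minimizer for every $y$. From now on, "minimizer" means global minimizer, and $B(y;r)$ is an open Euclidean ball.

DEFINITION 2.1. *The radius $\xi(y)$ is the supremum of the $r\ge0$ such that all minimizers of all $\mathcal F_{y'}$ with $y'\in B(y;r)$ have the same set $\mathcal J$.*

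The data are $y=\bar y+\sigma n$, where $\bar y$ is arbitrary and $n$ is a standard Gaussian vector. Since $\xi$ depends only on the projection of $y$ onto the range of $A$, we may take $N=M$ when proving lower bounds on $\xi$. Let $a_k$ be the columns of $A$ and $w_k^T$ the rows of $A^{-1}$. Put

$$u_k:=w_k/\|w_k\|,\qquad H_k:=w_k^\perp=\operatorname{Span}\{a_l:l\ne k\},\qquad\kappa_k:=\|a_k\|\,\|w_k\|.$$

Then $1\le\kappa_k\le\kappa:=\|A\|\,\|A^{-1}\|$. Unless stated otherwise, $C$ denotes an absolute constant.

DEFINITION 2.2. *The PF $\varphi$ is* uniformly resistant *if for every $\beta>0$ and $K\ge1$ there are $C_0$ and $b$ such that*

$$\mathbb P(\xi<\varepsilon)\le C_0M^b\,\varepsilon/\sigma$$

*for all $M$ and $\mathcal S^\circ$, all $A$ with singular values in $[1/K,K]$, all $\bar y$, all $\sigma\in\,]0,1]$, and all $\varepsilon>0$.*

**2.2. The classification.** We use one condition of growth:

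(H2) *$\varphi=\varphi_1+\varphi_2$, where $\varphi_1$ is convex and $|\varphi_2(s)-\varphi_2(t)|\le L(1+|s-t|)$ for all $s,t$.*

It holds for convex PFs and, with $\varphi_1=0$ and $L=\varphi(1)$, for PFs concave on $[0,\infty[$. At zero we distinguish two types:

(H3) *$\varphi(t)/t\to\infty$ as $t\downarrow0$;*

(H4) *$\varphi(t)+ct^2/2$ is convex for some $c\ge0$, and $\varphi'_+(t)=\lambda+\lambda_1t+o(t)$ as $t\downarrow0$, with $\lambda>0$.*

The first, called *infinite slope*, covers PFs discontinuous at zero and $|t|^p$ for $0<p<1$. The second holds if $\varphi$ is $\mathcal C^2$ on $[0,\infty[$ with $\varphi'_+(0)>0$ and $\varphi''$ bounded below. It covers (1.2), (1.3), $\log(1+\alpha|t|)$, and also SCAD [7] and MCP [19].

THEOREM 2.3. *Let $\varphi$ satisfy* (H1), (H2), *and either* (H3) *or* (H4). *Then $\varphi$ is uniformly resistant if and only if it is convex or satisfies* (H3).

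This follows from Theorems 3.1, 5.2, and 6.2 below.

**2.3. Reduction to one difference.** Fix $\varepsilon>0$. Let $E_k^+$ be the open set of those $y$ for which $B(y;\varepsilon)$ contains both data having a minimizer with $t_k=0$ and data having a minimizer with $t_k>0$. Define $E_k^-$ likewise with $t_k<0$, and put $E_k=E_k^+\cup E_k^-$. Then

$$\{\xi<\varepsilon\}=\bigcup_{k\in\mathcal S^\circ}E_k.$$

As $E_k^-=-E_k^+$, any bound on $\mathbb P(E_k^+)$ which is uniform in $\bar y$ also holds for $\mathbb P(E_k^-)$. We will use Fubini's theorem in the following form. If a Borel set meets each line of a fixed direction in a set of length at most $\ell$, where $\ell$ may depend on the line, then its probability is at most

$$\mathbb E[\ell]\big/\big(\sigma\sqrt{2\pi}\big).\tag{2.1}$$

## 3. Estimation using a convex PF.

**3.1. A square-root bound.** The minimizer $\mathcal T(y)$ is now unique. The set $\{\mathcal T_k>0\}$ turns out to be invariant under translation by a whole cone, of aperture about $\kappa_k^{-1/2}$.

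THEOREM 3.1. *Let $\varphi$ be convex. For all $\beta$, $\bar y$, $\sigma$, and $\varepsilon$,*

$$\mathbb P(\xi<\varepsilon)\le5\,\frac\varepsilon\sigma\sum_{k\in\mathcal S^\circ}\sqrt{\kappa_k}.$$

*Proof.* The case $M=1$ is immediate from (2.1), so let $M\ge2$. Fix $k$ and put $\delta=1/\kappa_k$. Write $a_k/\|a_k\|=\delta u_k+\sqrt{1-\delta^2}\,e$ with $e$ a unit vector of $H_k$. Let $x_H$ denote the projection of $x$ onto $H_k$. The function

$$\Gamma(x):=2\delta\,u_k^Tx-\sqrt{1-\delta^2}\,\big(\|x_H\|-e^Tx\big)$$

is concave and positively homogeneous, hence superadditive, and $\Gamma(a_k)>0$. We claim that

$$\mathcal T_k(y)>0\ \text{ and }\ \Gamma(h)\ge0\quad\text{imply}\quad\mathcal T_k(y+h)>0.\tag{3.1}$$

Put $\Delta=\mathcal T(y+h)-\mathcal T(y)$, and let $v=h-A\Delta$ be the increment of the residual. The optimality conditions and the monotonicity of $\partial\varphi$ give $\Delta_l\,a_l^Tv\ge0$ for every $l$. If (3.1) fails, then $\Delta_k<0$, so $a_k^Tv\le0$. Put

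$$h':=h+|\Delta_k|a_k=v+\sum_{l\ne k}\Delta_la_l.$$

Then $h'-v\in H_k$ and $v^T(h'-v)\ge0$. Consequently $u_k^Th'=u_k^Tv$ and $\|v_H-h'_H/2\|\le\|h'_H\|/2$. The latter gives $2e^Tv\ge e^Th'-\|h'_H\|$. Therefore

$$\Gamma(h)<\Gamma(h')\le2a_k^Tv/\|a_k\|\le0,$$

a contradiction. This proves (3.1).

If $\|x-(u_k+e)\|\le\sqrt\delta/2$, then $u_k^Tx\ge1/2$, $e^Tx\ge1/2$, and $\|x_H\|-e^Tx\le\delta/4$. Hence $\Gamma(x)\ge0$. By homogeneity, $\Gamma\ge0$ on $B(s(u_k+e);2\varepsilon)$ whenever $s\ge4\varepsilon\sqrt{\kappa_k}$. For such $s$, (3.1) prevents $y$ and $y+s(u_k+e)$ from both belonging to $E_k^+$. So (2.1) applies with $\ell=4\sqrt2\,\varepsilon\sqrt{\kappa_k}$. Summing over $k$ and both signs gives the constant $8/\sqrt\pi<5$. ∎

**3.2. Examples.** For soft thresholding, $A=I$ and $\varphi(t)=|t|$. Taking $\bar y_k=\beta/2$ for all $k$, with $\sigma$ small, shows that the resulting bound $5M\varepsilon/\sigma$ has the right order. For denoising with first-order differences, completed by the mean of the signal, we have $\|w_k\|^2=2$ and $\|a_k\|^2=k(M-k)/M$. Every convex PF then gives $\mathbb P(\xi<\varepsilon)\le5M^{5/4}\varepsilon/\sigma$.

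## 4. Estimation using a general PF.

**4.1. Variation of the fit.** Assume (H2). Let $\mathcal F^1_y$ be (1.1) with $\varphi_1$ in place of $\varphi$, and let $\mathcal T^1(y)$ be its minimizer. Call $R$ *admissible* if $\|A\hat t-A\mathcal T^1(y)\|\le R$ for every $y$ and every minimizer $\hat t$ of $\mathcal F_y$.

LEMMA 4.1.

(a) *$R=\rho\sqrt M$ is admissible, where $\rho:=\sqrt{\beta L}+\beta L\|A^{-1}\|$.*

(b) *If $\varphi(t)=|t|^p$ with $0\le p<1$, where $p=0$ means* (1.4), *and $\varphi_1=0$, then $R=(\beta\sum_{l\in\mathcal S^\circ}\|w_l\|^p)^{1/(2-p)}$ is admissible.*

*Proof.* Put $d=\mathcal T^1(y)-\hat t$. Strong convexity of $\mathcal F^1_y$ and minimality of $\hat t$ give

$$\|Ad\|^2\le\mathcal F^1_y(\hat t)-\mathcal F^1_y(\hat t+d)\le\beta\sum_{l\in\mathcal S^\circ}\big[\varphi_2(\hat t_l+d_l)-\varphi_2(\hat t_l)\big].$$

The right side is at most $\beta L(M+\sqrt M\|A^{-1}\|\,\|Ad\|)$, whence (a). In case (b) it is at most $\beta\sum|d_l|^p\le\beta\|Ad\|^p\sum\|w_l\|^p$. ∎

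The function $f(y):=\frac12(\|y\|^2-\min\mathcal F_y)$ is a supremum of affine functions, and $A\hat t\in\partial f(y)$ for every minimizer $\hat t$. Define $f_1$ in the same way from $\mathcal F^1_y$. Its gradient $A\mathcal T^1$ is a proximal map, hence 1-Lipschitz. The difference $f-f_1$ is $R$-Lipschitz, since its gradient has norm at most $R$ almost everywhere. With $n'$ an independent standard Gaussian vector, put

$$\omega_\varepsilon(y):=\frac{26}\varepsilon\,\mathbb E_{n'}\big[f(y+\varepsilon n')-f(y)\big],\qquad\Lambda:=M+\frac{R\sqrt M}\sigma.$$

LEMMA 4.2. *Any two subgradients of $f$ at points of $B(y;\varepsilon)$ differ in norm by at most $\omega_\varepsilon(y)$. Moreover, $\mathbb E\,\omega_\varepsilon(\bar y+\sigma n)\le13\,\varepsilon\Lambda$ for every $\bar y$.*

*Proof.* Take $q\in\partial f(y)$ and $q'\in\partial f(y+x')$ with $\|x'\|<\varepsilon$. The function $h(x)=f(y+x)-f(y)-q^Tx$ is nonnegative, and

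$$h(x)\ge h(x')+(q'-q)^T(x-x')\ge(q'-q)^Tx-\varepsilon\|q'-q\|.$$

Hence $\mathbb E\,h(\varepsilon n')\ge\varepsilon\|q'-q\|\,\mathbb E(n'_1-1)_+\ge\varepsilon\|q'-q\|/13$. Thus $\|q'-q\|\le\omega_\varepsilon(y)/2$, which gives the first assertion.

For the second, $f_1$ contributes at most $M\varepsilon^2/2$ to $\mathbb E[f(y+\varepsilon n')-f(y)]$. The vector $\sigma n+\varepsilon n'$ has the law of $\sqrt{\sigma^2+\varepsilon^2}\,n$. So $f-f_1$ contributes at most $R\sqrt M(\sqrt{\sigma^2+\varepsilon^2}-\sigma)\le R\sqrt M\varepsilon^2/(2\sigma)$. ∎

**4.2. A bound depending on the noise level.** The next result requires nothing of $\varphi$ at zero. Its proof is given in the appendix.

THEOREM 4.3. *Let $\varphi$ satisfy* (H2), *and let $\rho$ be as in Lemma* 4.1. *For $0<\varepsilon\le\sigma$,*

$$\mathbb P(\xi<\varepsilon)\le C\,\frac\varepsilon\sigma\,\log\Big(\frac{2\sigma}\varepsilon\Big)\,M\Big(1+\frac\rho\sigma\Big)\sum_{k\in\mathcal S^\circ}\kappa_k.$$

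Thus, for well-conditioned operators, $\xi/\sigma$ can be exponentially small with constant probability only if $\sigma/\rho$ is exponentially small. We next determine when the factor $\rho/\sigma$ can be removed.

## 5. PFs with infinite slope at zero.

**5.1. The role of a gap.** With infinite slope, the nonzero differences of a minimizer stay away from zero, as is well known [6, 14]. This property leads to a square root again.

PROPOSITION 5.1. *Let $\varphi$ satisfy* (H2), *with $R$ admissible. Suppose that every minimizer, for any data, has either $t_k=0$ or $|t_k|\ge\mu_k>0$. Then*

$$\mathbb P(E_k)\le15\,\varepsilon\,\sqrt{\frac{\Lambda\|w_k\|}{\sigma\mu_k}}.$$

*Proof.* Let $m^0(y)$ and $m^+(y)$ be the minima of $\mathcal F_y$ over $\{t_k=0\}$ and $\{t_k\ge\mu_k\}$. Fix $D>0$, and suppose that $y\in E_k^+$ and $\omega_\varepsilon(y)\le D$. If $\hat t$ minimizes $\mathcal F_y$ and $t'$ minimizes $\mathcal F_{y'}$ with $y'\in B(y;\varepsilon)$, then

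$$\mathcal F_y(t')-\mathcal F_y(\hat t)\le2(y'-y)^TA(t'-\hat t)\le2\varepsilon D.$$

Both $m^0(y)$ and $m^+(y)$ are therefore within $2\varepsilon D$ above $\min\mathcal F_y$. Hence $|m^+(y)-m^0(y)|\le2\varepsilon D$.

Replacing $y$ by $y+su_k$ adds $-2st_k/\|w_k\|$ to $\mathcal F_y(t)$, up to a term independent of $t$. So $m^+-m^0$ decreases along $u_k$ at a rate of at least $2\mu_k/\|w_k\|$. By (2.1), Lemma 4.2, and Markov's inequality,

$$\mathbb P(E_k^+)\le\frac{\varepsilon D\|w_k\|}{\sigma\mu_k}+\frac{13\,\varepsilon\Lambda}D.$$

It remains to minimize over $D$ and to add the bound for $E_k^-$. ∎

THEOREM 5.2. *If $\varphi$ satisfies* (H2) *and* (H3), *it is uniformly resistant, with $b=3/2$.*

*Proof.* Let a minimizer have $t_k=s\in\,]0,1/2]$, and put $\gamma=2a_k^T(y-At)$. The function $x\mapsto\|a_k\|^2(x-s)^2-\gamma(x-s)+\beta\varphi(x)$ is minimal at $s$. Comparison with $x=1$ gives $\gamma\le2K^2+2\beta\varphi(1)$. Comparison with $x=0$ then gives

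$$\beta\varphi(s)/s\le3K^2+2\beta\varphi(1).$$

By (H3) and symmetry, there is a gap $\mu$ depending only on $\varphi$, $\beta$, and $K$. For $\sigma\le1$, Lemma 4.1(a) gives $\Lambda\le M(1+\rho)/\sigma$. Apply Proposition 5.1 and sum over $k$. ∎

**5.2. Power PFs.** Here the bound is uniform in all the parameters.

THEOREM 5.3. *Let $\varphi(t)=|t|^p$ with $0\le p<1$. For all $\beta$, $\bar y$, $\sigma$, and $\varepsilon$,*

$$\mathbb P(\xi<\varepsilon)\le\frac C{\sqrt{1-p}}\,M^2\kappa^{1/(2-p)}\,\frac\varepsilon\sigma.$$

*For the "0-1" PF, more precisely, $\mathbb P(\xi<\varepsilon)\le CM^{3/4}(\varepsilon/\sigma)\sum_{k\in\mathcal S^\circ}\sqrt{\kappa_k}$.*

*Proof.* As a function of $t_k$ alone, the objective is $\|a_k\|^2t_k^2-2\gamma t_k+\beta|t_k|^p$ plus a constant, for some $\gamma$. At a nonzero minimizer, stationarity and comparison with $0$ give $\beta(1-p)|t_k|^p\le\|a_k\|^2t_k^2$. So we may take

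$$\mu_k=\big(\beta(1-p)/\|a_k\|^2\big)^{1/(2-p)}.\tag{5.1}$$

With $R$ from Lemma 4.1(b), the number $K_k:=R\|w_k\|/\mu_k$ satisfies

$$1\le K_k\le\big(M\kappa^2/(1-p)\big)^{1/(2-p)},$$

and $K_k\le\sqrt M\kappa_k$ when $p=0$. It suffices to show that

$$\mathbb P(E_k)\le C\sqrt{MK_k}\,\varepsilon/\sigma.\tag{5.2}$$

If $\sigma\le R$, then $\Lambda\le2MR/\sigma$, and (5.2) follows from Proposition 5.1.

Let $\sigma>R$. A minimizer with $t_k=0$ has $|u_k^Ty|=|u_k^T(y-At)|\le R$, since $A\mathcal T^1(y)=y$. Hence $E_k\subseteq\{|u_k^Ty|\le R+\varepsilon\}$. If $\varepsilon\ge R$, (2.1) gives (5.2). If $\varepsilon<R$, replace the law of $u_k^Ty$ by $\mathcal N(0,R^2)$, and call the new law of the data $\mathbb P'$. On the slab $\{|u_k^Ty|\le2R\}$ we have $\mathbb P\le\exp(2)(R/\sigma)\,\mathbb P'$. Moreover, $\mathbb P'$ is a mixture of Gaussian laws with covariance $R^2I$. The case $\sigma=R$, applied to each of them, gives (5.2). ∎

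## 6. Nonconvex PFs with finite slope at zero.

**6.1. Folding.** In our examples the zones record the successive digits of one component of the data.

LEMMA 6.1. *Let $s_0\in[0,1]$, $s_1,\dots,s_m\ge0$, and $\varsigma_1,\dots,\varsigma_m\in\{-1,1\}$ satisfy*

$$\big|s_j-\varsigma_j(s_{j-1}-2^{-j})\big|\le\theta:=2^{-m}/m\quad\text{for }1\le j\le m.$$

*If $(s'_j)$ satisfies the same conditions with the same signs, then $|s_0-s'_0|\le2^{2-m}$.*

*Proof.* By induction, $0\le s_j\le2^{-j}+j\theta$, so $|s_m-s'_m|\le2^{1-m}$. Also, $|s_{j-1}-s'_{j-1}|\le|s_j-s'_j|+2\theta$. ∎

To use the lemma, take $M=2m+1$ and $\mathcal S^\circ=\mathcal S$, name the entries of $t$ as $t_0,t_1^\pm,\dots,t_m^\pm$, and put

$$s_0=t_0,\qquad s_j=t_j^++t_j^-,\qquad d_j=t_j^+-t_j^-.\tag{6.1}$$

Let $\varsigma_j=1$ if $t_j^+\ne0$ and $\varsigma_j=-1$ otherwise. These signs are determined by $\mathcal J(t)$.

**6.2. Exponentially small radius.** One difference will be placed where $\varphi$ is most concave, so that it amplifies the noise. The others will fold the amplified noise $m$ times.

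THEOREM 6.2. *Let $\varphi$ be nonconvex and satisfy* (H4), *with $c>0$ the least constant allowed there. Fix $\beta>0$, $\delta>0$, and $m\ge8$. Put $a=\sqrt{\beta c/2}$ and $M=2m+1$. There is $A\in\mathbb R^{M\times M}$ such that*

(a) *$\|A-aI\|\le\delta$;*

(b) *$\mathcal F_y$ is strictly convex for every $y$;*

(c) *for every sufficiently small $\sigma$ there is $\bar y$ with $\mathbb P(\xi\le2^{8-m}m\,\sigma)\ge1-1/m$.*

*In particular, $\varphi$ is not uniformly resistant.*

*Proof.* Put $\psi(t)=\varphi(t)+ct^2/2$. This function is convex, $\partial\psi(0)=[-\lambda,\lambda]$, and its subgradients at $t>0$ equal $\lambda+\lambda_2t+o(t)$, where $\lambda_2=\lambda_1+c\ge0$.

For every $\eta>0$ there is $\tau>0$ at which $\psi'_+$ has a derivative $\psi''(\tau)\in[0,\eta[$. Otherwise Lebesgue's theorem on monotone functions would make $\psi(t)-\eta t^2/2$ convex on $[0,\infty[$. It would then be convex on $\mathbb R$, since $\lambda>0$, contrary to the choice of $c$.

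• *The operator.* We choose three small positive numbers $\delta_1$, $\gamma$, $r$, in this order. Put

$$b=\delta_1+\lambda_2,\qquad\eta=\gamma^{2m+2},\qquad r_0=1,\qquad r_j=\gamma^j\sqrt\eta,\qquad b_j=b\,r_j/r_{j-1}\quad(1\le j\le m).$$

Take $\tau$ as above and put $\eta'=\eta+\psi''(\tau)\in[\eta,2\eta[$. Define the symmetric matrix $P$ by

$$t^TPt=\eta t_0^2+\delta_1\sum_{j,\pm}(t_j^\pm)^2-2\sum_jb_js_{j-1}d_j.$$

In the variables $\sqrt\eta\,t_0$ and $t_j^\pm$, the cross terms have coefficients $O(\gamma)$. So $0\prec P\preceq2\delta_1I$ when $\gamma$ is small. Put $A=[\frac\beta2(cI+P)]^{1/2}$, with $\delta_1$ so small that its eigenvalues lie in $[a,\min\{a+\delta,2a\}]$. Up to a constant,

$$\mathcal F_y(t)/\beta=\tfrac12t^TPt-z^Tt+\sum_k\psi(t_k),\qquad z:=2Ay/\beta.$$

This proves (a) and (b). The minimizer is characterized by $(z-Pt)_k\in\partial\psi(t_k)$ for all $k$, and it is a Lipschitz function of $z$.

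• *The data.* The point $t^*=(\tau,0,\dots,0)$ is the minimizer for $z^*=Pt^*+(\psi'(\tau),\lambda,\dots,\lambda)$. For $\|\nu\|_\infty\le1/3$, take

$$z_0=z_0^*+r\eta'\big(\tfrac12+\nu_0\big),\qquad z_j^\pm=z_j^{*\pm}+r\big(\mp b\,r_j2^{-j}+\eta'\nu_j^\pm\big).$$

Write the minimizer as $t_0=\tau+rx_0$ and $t_j^\pm=rr_jx_j^\pm$. For fixed $\gamma$, the vector $x$ stays bounded as $r\downarrow0$. The terms $o(1)$ below refer to this limit and are uniform in $\nu$. Let $\tilde s_j$ and $\tilde d_j$ be formed from $x$ as in (6.1), with $\tilde d_{m+1}=0$.

• *The minimizer.* Since $b_1r_1=b\gamma^2\eta$, the optimality condition for $t_0$ reads

$$x_0=\tfrac12+\nu_0+b\gamma^2(\eta/\eta')\,\tilde d_1+o(1).\tag{6.2}$$

The condition for $t_j^\pm$ reads $\lambda+rr_j(bX_j^\pm-\delta_1x_j^\pm)\in\partial\psi(t_j^\pm)$, where

$$X_j^\pm:=\pm(\tilde s_{j-1}-2^{-j})+\gamma^2\tilde d_{j+1}+\frac{\eta'}{b\,r_j}\,\nu_j^\pm,\qquad\frac{\eta'}{r_j}\le2\gamma.$$

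For small $r$ this subgradient is positive, so $x_j^\pm\ge0$. If $x_j^\pm=0$, then $X_j^\pm\le0$. If $x_j^\pm>0$, then $X_j^\pm=x_j^\pm(1+o(1))>0$. Therefore

$$x_j^\pm=(X_j^\pm)_++o(1),\qquad\text{and }\ \varsigma_j=1\ \text{ if and only if }\ X_j^+>0.$$

It follows that

$$|x_0-\tfrac12-\nu_0|\le\theta',\qquad\big|\tilde s_j-\varsigma_j(\tilde s_{j-1}-2^{-j})\big|\le\theta',$$

with $\theta'=O(\gamma+\gamma^2\|x\|_\infty)+o(1)$, where the implied constant depends only on $b$. These inequalities give $\|x\|_\infty\le2+(m+1)\theta'$. Taking $\gamma$ and then $r$ small enough, we obtain $\|x\|_\infty\le3$ and $\theta'\le\theta$.

• *The radius.* By Lemma 6.1, two parameters $\nu,\nu'$ which yield the same set $\mathcal J$ satisfy $|\nu_0-\nu_0'|\le2^{2-m}+2\theta<2^{4-m}$. Hence, if $\|\nu\|_\infty\le1/4$, adding $2^{4-m}$ to $\nu_0$ changes $\mathcal J$.

Let $\bar y$ correspond to $\nu=0$, and put $\ell=\beta r\eta'/(2a)$. Then $y-\bar y=\ell aA^{-1}\nu$, and the eigenvalues of $aA^{-1}$ lie in $[1/2,1]$. Consequently $\xi\le2^{4-m}\ell$ throughout $B(\bar y;\ell/8)$. Take $\sigma=\ell/(16m)$, which ranges over all small positive values with $r$. The data leave this ball with probability at most $M/(4m^2)\le1/m$. This proves (c). ∎

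## 7. Optimality of the square root.

THEOREM 7.1. *Let $\varphi(t)=|t|^p$ with $0\le p\le1$. For every large $m$ there are $M\le4m$, an injective $A$ with $M$ columns and $\kappa\le Cm^64^m$, and $\beta$, $\bar y$, $\sigma$, such that*

$$\mathbb P\big(\xi\le27\,m2^{-m}\sigma\big)\to1\quad\text{as }m\to\infty.$$

The proof is given in the appendix. For these PFs, no bound $\mathbb P(\xi<\varepsilon)\le C_0M^b\kappa^\vartheta\varepsilon/\sigma$ can therefore hold with $\vartheta<1/2$, whatever $b$ is. The exponent in Theorem 3.1 is thus optimal for the modulus PF, and the one in Theorem 5.3 is optimal for the "0-1" PF.

## 8. Conclusion.

Nonsmoothness at zero makes the strongly homogeneous zones locally constant, but it does not settle the size of the neighborhood. Within the class of Theorem 2.3, a radius polynomially comparable to the noise is guaranteed, for all well-conditioned operators and all $\sigma\le1$, exactly when the PF is convex or has infinite slope at zero. In the remaining case even strict convexity of the objective does not provide this guarantee, although Theorem 4.3 confines exponential instability to very weak noise.

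Some questions are left open. For $0<p<1$ we only know that the best exponent of $\kappa$ lies between $1/2$ and $1/(2-p)$. The powers of $M$ in sections 4 and 5 are not claimed to be optimal. Finite-slope PFs with a concave kink, such as $\min\{|t|,1\}$, are covered by Theorem 4.3 but not by the classification. Finally, the operator in Theorem 6.2 is constructed for the purpose, and we do not know whether the same behavior occurs in denoising with first-order differences.

## 9. Appendix.

*Proof of Theorem* 4.3. Take $R=\rho\sqrt M$, so that $\Lambda=M(1+\rho/\sigma)$, and fix $k$. Write $y=x+vu_k$ and $a_k=b+u_k/\|w_k\|$, with $x,b\in H_k$. Consider the problem obtained by deleting the $k$th column, with data in $H_k$. Let $V(x)\ge0$ be its minimum value. In this proof $f$, $f_1$, and $\omega_\varepsilon$ refer to that problem, so $V(x)=\|x\|^2-2f(x)$. The same $R$ is admissible for it, because deleting a column does not decrease the smallest singular value.

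The minimum of $\mathcal F_y$ over $\{t_k=s\}$ is $\beta\varphi(s)+(v-s/\|w_k\|)^2+V(x-sb)$. For $s>0$, it exceeds its value at $s=0$ by $s\,[G_s(x)-2v/\|w_k\|]$, where

$$G_s(x):=\frac{\beta\varphi(s)+s^2/\|w_k\|^2+V(x-sb)-V(x)}s.$$

The function $G:=\inf_{s>0}G_s$ is finite, since $V$ is nonnegative and locally Lipschitz. A minimizer with $t_k=0$ forces $2v/\|w_k\|\le G(x)$, and one with $t_k>0$ forces the opposite inequality. Suppose that $\Omega(x)$ bounds the oscillation of every $G_s$ on the ball $B(x;\varepsilon)$ of $H_k$. Then

$$y\in E_k^+\quad\text{implies}\quad\big|v-\tfrac12\|w_k\|G(x)\big|\le\varepsilon+\tfrac12\|w_k\|\,\Omega(x).\tag{9.1}$$

If $b=0$, take $\Omega=0$. Otherwise put $e=b/\|b\|$ and $\ell=s\|b\|$. Up to a term independent of $x$,

$$G_s(x)=-2b^Tx+2\|b\|\,\frac{f(x)-f(x-\ell e)}\ell.$$

The first term oscillates by at most $4\varepsilon\|b\|$. The last quotient is the mean of $e^Tq(x-he)$ over $h\in[0,\ell]$, for any selection $q$ of $\partial f$. We bound its oscillation in three ranges.

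• If $\ell\le\varepsilon$, it is at most $\omega_{2\varepsilon}(x)$, by Lemma 4.2.

• If $2^{i-1}\varepsilon<\ell\le2^i\varepsilon$ with $1\le i\le I:=\lceil\log_2(\sigma/\varepsilon)\rceil$, it is at most $2\bar\omega_i(x)$. Here $\bar\omega_i(x)$ is the mean of $\omega_\varepsilon(x-he)$ over $h\in[0,2^i\varepsilon]$.

• If $\ell\ge\sigma$, split $f=f_1+(f-f_1)$. The two parts contribute at most $2\varepsilon$ and $4R\varepsilon/\sigma$.

We may therefore take

$$\Omega(x)=2\|b\|\Big[4\varepsilon\Lambda+\omega_{2\varepsilon}(x)+2\sum_{i=1}^I\bar\omega_i(x)\Big].$$

Since Lemma 4.2 is uniform in the mean of the data, $\mathbb E\,\Omega\le60\,\|a_k\|\,\varepsilon\Lambda(1+I)$. Now (9.1) and (2.1) give $\mathbb P(E_k^+)\le C\kappa_k\Lambda(1+I)\,\varepsilon/\sigma$. Summing over $k$ and both signs finishes the proof. ∎

*Proof of Theorem* 7.1. In both constructions $\mathcal S^\circ=\mathcal S$ and $\sigma=1/m$. So, with probability tending to one, all components of $y-\bar y$ are smaller in modulus than any prescribed constant.

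• *Case $p=1$.* Use the notation (6.1), and put $\beta=m^{-2}$, $c_j=\beta2^{-j}$, and $\eta=\beta2^{-m}/(4m)$. Define

$$At=\Big(t_0,\ (\eta s_j)_j,\ \Big(\frac{d_j-s_{j-1}}\eta\Big)_j\Big),\qquad y=\Big(y_0,\ \Big(\frac{\beta-c_j}{2\eta}+\nu_j\Big)_j,\ \Big(-\frac{2^{-j}}\eta+\nu'_j\Big)_j\Big).$$

Let $\bar y$ correspond to $y_0=1/2$ and $\nu=\nu'=0$. Both $\|A\|$ and $\|A^{-1}\|$ are at most $C/\eta$, so $\kappa\le Cm^64^m$. Assume $|y_0-1/2|\le1/3$ and $|\nu_j|,|\nu'_j|\le1/4$.

Put $e_j=d_j-s_{j-1}+2^{-j}$ and $\zeta_j=s_j-|d_j|$. Up to a constant, the objective is

$$F=(t_0-y_0)^2+\beta|t_0|+\sum_j\big[(e_j/\eta-\nu'_j)^2+B_j+q_j(s_j)\big],$$

where $q_j(s)=\eta^2s^2-2\eta\nu_js$ and

$$B_j=\beta\max\{|d_j|,|s_j|\}-(\beta-c_j)s_j\ \ge\ c_j|d_j|+c_j|\zeta_j|.$$

Equality holds here when $\zeta_j=0$.

The point with $t_0=y_0$, $e_j=\eta\nu'_j$, and $\zeta=0$ has $0\le s_j\le1$, and hence $F\le1$. At every point $B_j+q_j(s_j)\ge\eta|s_j|$. So the minimizer satisfies $|t_0|<2$, $|e_j|\le2\eta$, and $|s_j|\le1/\eta$. On this range of $s_j$, the function $q_j$ is $3\eta$-Lipschitz.

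For $|x|\le3$, let $\tilde t(x)$ be the point with first entry $x$, the same $e_j$ as the minimizer, and $\zeta=0$. Its values $s_j$ lie in $[0,4]$. Passing from the minimizer $t$ to $\tilde t(t_0)$ changes $d_j$ by at most $\sum_{i<j}|\zeta_i|$ and $s_j$ by at most $\sum_{i\le j}|\zeta_i|$. Therefore

$$0\ge F(t)-F(\tilde t(t_0))\ge\sum_i|\zeta_i|\Big(c_i-\sum_{j>i}c_j-3m\eta\Big)=m\eta\sum_i|\zeta_i|.$$

Thus $\zeta=0$, which means that $t_j^\pm=(\pm d_j)_+$ and $s_j=\varsigma_jd_j$. The function $F(\tilde t(x))-(x-y_0)^2$ is $3\beta$-Lipschitz, so $|t_0-y_0|\le2\beta$ and $t_0\in[0,1]$. Since $2\eta\le\theta$, Lemma 6.1 shows that $\mathcal J(t)$ determines $t_0$ to within $\varepsilon:=2^{2-m}$.

Fix $\nu$ and $\nu'$, and put $r(y_0)=y_0-t_0$. This function is nondecreasing, because $y\mapsto A\mathcal T(y)$ is 1-Lipschitz. If $y_0\in[1/4,3/4]$ and $\xi(y)>\varepsilon$, then $r(y_0+\varepsilon)-r(y_0-\varepsilon)\ge\varepsilon$. As $|r|\le2\beta$, the integral of the left side over $[1/4,3/4]$ is at most $8\beta\varepsilon$. Such $y_0$ thus form a set of length at most $8\beta$, whose probability is at most $4/m$. Hence $\xi\le4m2^{-m}\sigma$ with probability tending to one.

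• *Case $0\le p<1$.* Take variables $t_i,t'_i$ for $1\le i\le2m$. Put $c_i=2^{-\lceil i/2\rceil}$, $\eta=4^{-m}/m$, $\beta=1/32$, and

$$At=\Big(\sum_ic_it_i,\ (t_i+t'_i)_i,\ (\eta t_i)_i\Big),\qquad y=\big(y_0,\ (b_i)_i,\ (\nu_i)_i\big).$$

Let $\bar y$ correspond to $y_0=1/2$, $b_i=1$, and $\nu_i=0$. Then $\kappa\le Cm4^m$. Assume $|y_0-1/2|\le1/3$ and $|b_i-1|\le1/4$.

For $l\in[2/3,5/4]$ and all real $u$,

$$|u|^p\ge l^p+pl^{p-1}(u-l)-16(u-l)^2.$$

This follows from Taylor's formula if $|u-l|\le1/3$, and otherwise the right side is nonpositive. The function $h_i(u)=(u-b_i)^2+\beta|u|^p$ has a stationary point $l_i\in[2/3,b_i]$. Hence $h_i(u)\ge h_i(l_i)+\frac12(u-l_i)^2$.

Put $v_i=t_i+t'_i$. Up to a constant, the objective is $F=(\sum c_it_i-y_0)^2+\sum B_i$, where

$$B_i=h_i(v_i)-h_i(l_i)+\beta\big(|t_i|^p+|t'_i|^p-|v_i|^p\big)+\eta^2t_i^2-2\eta\nu_it_i.$$

The expression in parentheses is at least $(2-2^p)\min\{|t_i|,|t'_i|\}^p$. If both entries are nonzero at a minimizer, (5.1) shows that $\beta$ times this expression is at least some $\gamma_p>0$ independent of $m$. Assume $\nu_i^2\le\min\{\gamma_p/2,1/16\}$. Then $B_i\ge\gamma_p/2$ if both entries are nonzero. If at most one is nonzero, then $|t_i|\le|v_i|$ and

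$$B_i\ge\tfrac14(v_i-l_i)^2-\eta.$$

Each number $c_il_i$ exceeds the sum of the following ones by at most $\frac43\,2^{-m}$, and their total is at least $1$. The greedy choice therefore gives $\chi_i\in\{0,1\}$ with $|\sum c_il_i\chi_i-y_0|\le\frac43\,2^{-m}$. At $t_i=\chi_il_i$, $t'_i=(1-\chi_i)l_i$ we have $B_i\le\eta$, so $F\le4\cdot4^{-m}$. Every minimizer thus satisfies

$$\Big(\sum c_it_i-y_0\Big)^2+\sum(B_i+\eta)\le6\cdot4^{-m},$$

and all the terms on the left are nonnegative. For large $m$, exactly one entry of each pair is then nonzero, and $|v_i-l_i|\le5\cdot2^{-m}$. Consequently

$$\Big|y_0-\sum_{i:\,t_i\ne0}c_il_i\Big|\le13\cdot2^{-m}.$$

The numbers $l_i$ do not depend on $y_0$. Hence, when $|y_0-1/2|\le1/4$, adding $27\cdot2^{-m}$ to $y_0$ changes $\mathcal J$. So $\xi\le27\,m2^{-m}\sigma$ with probability tending to one. ∎
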